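\documentclass{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}

\title{A Short Derivation of the Nonlinear Master Equations for Spiny Dendrites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the nonlinear Master equations obtained by Fedotov,
Al-Shamsi, Ivanov and Zubarev [Phys. Rev. E \textbf{82}, 041103 (2010)] for
particles that move in a dendrite and react in its spines. As in their work,
the starting point is a solution of a two-state model with arbitrary residence
time densities and zero initial residence times. We carry the past densities
forward to the time of observation. This removes both transport and reaction
from the problem. One computation then gives the two balance equations and the
two memory fluxes, with no Fourier or Laplace transform of the densities. The
transport coefficients may vary in space and time, provided the transport has a
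strongly continuous propagator. We also treat advection-diffusion with constant
coefficients, a constant trapping rate, no reaction and initially empty spines.
If the survival function in spines has a power-law tail with exponent $0<\mu<1$,
we prove the $t^{\mu}$ law for the mean position and show that the fractional
advection-diffusion equation describes the long-wave modes at large times.
\end{abstract}

\maketitle

\section{Introduction}

The dendrites of many neurons are covered with spines, small compartments joined
to the shaft by narrow necks. A molecule that enters a spine can stay there for
a long time, and buffers or pumps can remove it before it returns. Santamaria
\textit{et al.} \cite{san} found that this trapping makes transport along the
shaft subdiffusive. Fedotov and M\'endez \cite{FM} described the effect by a
linear non-Markovian model. Fedotov, Al-Shamsi, Ivanov and Zubarev \cite{FAIZ}
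included nonlinear reactions by means of a residence time variable, a device
going back to \cite{Cox,VR}. Their main result is that this variable can be
eliminated exactly. The mean densities obey closed Master equations, in which
the flux out of the spines remembers the reaction and the flux out of the
dendrite remembers the transport.

The derivation in \cite{FAIZ} has several stages. The structured equations are
solved by characteristics and the Fourier transform, which leads to four
integral equations. Two of these are differentiated to obtain the balance laws.
The flux out of the spines is then found by an integrating factor and the
Laplace transform. The flux out of the dendrite is found separately, for
constant coefficients, by the Fourier-Laplace transform and the shift theorem.

The coupling of reactions to memory has been derived in many forms
\cite{SSS,YH,F10,ADH}. The shortest treatment of a nonlinear rate that we know
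is that of Straka and Fedotov \cite[Sec.~4]{SF}, for particles at rest between
transitions. They divide the density by the exponential survival factor, compare
two Laplace transforms, and express the kernel through the renewal density.
Lawley \cite{Law} and Alexander and Lawley \cite{AL} gave short probabilistic
proofs for linear reactions, taking the equation without reactions as known.
Memory terms that contain the motion between transitions appear in
\cite{Eule,FTZ,RT}. Frydel \cite{Fry} recently used propagators to study steady
states of a two-state model with residence times.

The aim of this paper is to obtain all four equations of the main result of
\cite{FAIZ} from one computation. Dividing by a survival factor amounts to
running the reaction \textit{backward} to time zero. Diffusion cannot be run
backward by a bounded operator, so the dendrite needs a different argument in
that approach. We instead fix the time of observation and run every past density
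\textit{forward} to it. This is possible in both states. The density and the
outgoing flux become convolutions of one function with the survival function and
the residence time density, and two identities between these scalar functions
finish the proof. Variable coefficients need no extra work.

The forward substitution is familiar from the proof of Duhamel's formula
\cite{Pazy}. For the spines alone our computation is that of \cite{SF}, up to a
factor, with associativity of convolution in place of the Laplace transform. The
saving is that the same lines also give the dendrite flux and both balance laws.
The proof occupies Sec.~\ref{sec:main}, with one routine limit in Appendix A.
Sections \ref{sec:adv} and \ref{sec:long} are not needed for it. They prove the
two long-time consequences drawn in \cite{FAIZ} for the model with constant
coefficients, a constant trapping rate and no reaction. There we use a
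convolution device that Berry \textit{et al.} \cite{BGLQ} applied to a one-state
jump model. Perthame and Tang \cite{PT} treat subdiffusive limits by resolvents.

\section{Two-state model of transport and reactions}

A particle is either in the dendrite ($i=1$) or in a spine ($i=2$). The mean
densities at position $x$ are $n_i(x,t)$. The duration of a stay in state $i$
has an arbitrary probability density $\psi_i$ on $(0,\infty)$. The survival
function and the escape rate are
\begin{equation}
\Psi_i(\tau)=\int_\tau^\infty\psi_i(u)\,du,\qquad
\gamma_i(\tau)=\frac{\psi_i(\tau)}{\Psi_i(\tau)}.
\end{equation}
In the dendrite the particles move under a linear operator $L_x$. The examples
in \cite{FAIZ} are advection-diffusion and a jump process:
\begin{equation}
L_xf=-\frac{\partial(vf)}{\partial x}+D\frac{\partial^2f}{\partial x^2},
\qquad
L_xf=-\lambda f+\int_{\mathbb R}\lambda(z)f(z)w(x-z)\,dz.
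\label{L}
\end{equation}
In the spines the particles are at rest and are removed at a rate
$r(n_2)\geq0$.

Without switching, a profile $y$ in state $i$ would obey $dy/dt=A_i(t)y$, where
$A_1=L_x$ and $A_2(t)$ is multiplication by $-r(n_2(x,t))$. Here $n_2$ is the
density of the solution under study, so the equation is linear in $y$. We write
$U_i(t,t')$ for its propagator, which maps $y(t')$ to $y(t)$ when $t'\leq t$.

\textit{In the dendrite}
\begin{equation}
U_1(t,t')f(x)=\int_{\mathbb R}p(x,t|z,t')f(z)\,dz,
\label{U1}
\end{equation}
where $p$ is the Green function of $L_x$. For constant coefficients it has the
form $p(x-z,t-t')$.

\textit{In the spines}
\begin{equation}
U_2(t,t')f(x)=e^{-\int_{t'}^{t}r(n_2(x,u))\,du}f(x).
\label{U2}
\end{equation}

We regard profiles as elements of $L^1(\mathbb R)$, with norm $\|\cdot\|$, and
usually omit $x$. We assume that the propagators are \textit{strongly
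continuous}: each $U(t,t')$ is a bounded linear operator, $U(t,t')f$ is
continuous in $(t,t')$ for every $f$, and
\begin{equation}
U(t,t)=I,\qquad U(t,t')U(t',u)=U(t,u)\qquad(u\leq t'\leq t).
\label{P}
\end{equation}
This holds for both operators (\ref{L}) with constant coefficients, since $U_1$
is then a convolution semigroup of probability measures. It holds for
(\ref{U2}) by dominated convergence whenever $r(n_2(x,\cdot))$ is locally
integrable for almost every $x$. The proof of the main result works equally in
any other Banach space of profiles on which the propagators have these
properties.

\section{Markovian description with a residence time}

Let $\xi_i(\tau,t)\geq0$ be the profile of the particles that entered state $i$
a time $\tau$ ago and are still there. The model of \cite{FAIZ} is
\begin{equation}
\frac{\partial\xi_i}{\partial t}+\frac{\partial\xi_i}{\partial\tau}
=A_i(t)\xi_i-\gamma_i(\tau)\xi_i,\qquad
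n_i(t)=\int_0^\infty\xi_i(\tau,t)\,d\tau,\qquad i=1,2.
\label{age}
\end{equation}
The flux $j_i$ into either state is the flux out of the other:
\begin{equation}
j_1(t)=\xi_1(0,t)=\int_0^\infty\gamma_2\xi_2\,d\tau,\qquad
j_2(t)=\xi_2(0,t)=\int_0^\infty\gamma_1\xi_1\,d\tau.
\label{bc}
\end{equation}
The Master equations in \cite{FAIZ} are stated for the initial condition
\begin{equation}
\xi_i(\tau,0)=n_i^0\,\delta(\tau).
\label{ic}
\end{equation}

Solutions are understood in the usual way for age-structured equations. The
fluxes are locally integrable in time. The left side of (\ref{age}) is the
derivative along the lines $t-\tau=\mathrm{const}$, and on each line the equation
holds in the classical or the mild (propagator) sense. The delta function in
(\ref{ic}) travels along the line $\tau=t$, where the equation applies to its
weight. If $\Psi_i$ vanishes beyond some residence time, no particle stays that
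long, and we put $\gamma_i=\xi_i=0$ there.

\section{Non-Markovian Master equations}
\label{sec:main}

In this section we eliminate $\tau$. Functions of time vanish for negative
arguments, and $*$ denotes convolution in time, so that
$(1*f)(t)=\int_0^tf(u)\,du$. A delta function at an endpoint of integration is
counted in full.

\textit{Memory kernel.} Fix a state and drop its index. The renewal density
$m=\psi+\psi*\psi+\cdots$ is locally integrable, because
$\int_0^\infty e^{-t}m\,dt$ is a geometric series with ratio
$\int_0^\infty e^{-t}\psi\,dt<1$. We have
\begin{equation}
\Psi=1-1*\psi,\qquad m*\Psi=1*\psi.
\label{two}
\end{equation}
The first identity is the definition of $\Psi$. The second follows from it,
since $m-m*\psi=\psi$.

Let $K=dm/dt$ in the sense of distributions. Its Laplace transform is
$s\tilde\psi/(1-\tilde\psi)=\tilde\psi/\tilde\Psi$, so $K$ is the kernel of
\cite{FAIZ}. Since $K$ is not a function in general, the memory integral of a
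function $f$ on $[0,t]$ means
\begin{equation}
\int_0^tK(t-t')f(t')\,dt'=(m*f)'(t),
\label{K}
\end{equation}
with the derivative taken from the left. If $\psi\in C^1[0,\infty)$, as for the
exponential and power-law examples of \cite{FAIZ}, then $m=\psi+\psi*m$ is also
$C^1$. In that case $K$ is $\psi(0)\delta$ plus a continuous function, and for
continuous $f$ the left side of (\ref{K}) has its ordinary meaning.

\medskip
\textbf{Main result.} \textit{Let $\psi_1,\psi_2$ be any probability densities.
For every solution of (\ref{age})--(\ref{ic}) with strongly continuous
propagators, the equations
\begin{align}
\frac{\partial n_1}{\partial t}&=L_xn_1+j_1-j_2,\label{M1}\\
\frac{\partial n_2}{\partial t}&=j_2-j_1-r(n_2)n_2\label{M2}
\end{align}
hold in the mild (Duhamel) sense. The fluxes are
\begin{align}
j_1(x,t)&=\int_0^tK_2(t-t')\,e^{-\int_{t'}^tr(n_2(x,u))\,du}\,n_2(x,t')\,dt',
\label{J1}\\
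j_2(x,t)&=\int_0^tK_1(t-t')\int_{\mathbb R}p(x,t|z,t')\,n_1(z,t')\,dz\,dt'
\label{J2}
\end{align}
for almost every $t$, including every $t>0$ at which they are continuous.}

\medskip
\textit{Proof.} Consider either state. Write $j$ for its incoming flux and
$J=\int\gamma\xi\,d\tau$ for its outgoing flux. Fix the time of observation $t$,
and let $t'$ run over $[0,t]$.

Since $\Psi'=-\gamma\Psi$, Eq.~(\ref{age}) says that
$y=\xi(\tau,t')/\Psi(\tau)$ obeys $dy/dt'=A(t')y$ along each line $t'-\tau=u$.
By (\ref{P}), $U(t,t')y$ is constant on that line. Evaluating the constant at
$\tau=0$ gives
\begin{equation}
U(t,t')\xi(\tau,t')=\Psi(\tau)\,b(t'-\tau),\qquad
b(u)=U(t,0)n^0\delta(u)+U(t,u)j(u).
\label{forward}
\end{equation}
Put $N(t')=U(t,t')n(t')$ and $F(t')=U(t,t')J(t')$. Integrating (\ref{forward})
over $\tau$ with the weights $1$ and $\gamma(\tau)$, we get
\begin{equation}
N=\Psi*b,\qquad F=\psi*b.
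\label{NF}
\end{equation}
Hence the two identities (\ref{two}), convolved with $b$, read
\begin{equation}
N=1*b-1*F,\qquad m*N=1*F\qquad\text{on }[0,t].
\end{equation}
Evaluate the first at $t'=t$, and differentiate the second there (Appendix A).
Since $U(t,t)=I$, we obtain
\begin{align}
n(t)&=U(t,0)n^0+\int_0^tU(t,t')\,[\,j(t')-J(t')\,]\,dt',\label{duh}\\
J(t)&=\int_0^tK(t-t')\,U(t,t')n(t')\,dt'.\label{flux}
\end{align}
Equation (\ref{duh}) is the Duhamel form of $\partial n/\partial t=An+j-J$. For
the dendrite $(j,J)=(j_1,j_2)$ and $U$ is (\ref{U1}), which gives (\ref{M1}) and
(\ref{J2}). For the spines $(j,J)=(j_2,j_1)$ and $U$ is (\ref{U2}), which gives
(\ref{M2}) and (\ref{J1}). This completes the proof.

\medskip
For constant coefficients, (\ref{M1})--(\ref{J2}) are exactly the Master
equations of \cite{FAIZ}. Formula (\ref{flux}) shows that the reaction factor in
(\ref{J1}) and the Green function in (\ref{J2}) have the same origin: the kernel
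acts on past densities after they have been brought to the present. If $\gamma$
is constant, then $m=\gamma$ and $K=\gamma\delta$. Only $U(t,t)=I$ contributes,
and $J=\gamma n$.

\section{Anomalous drift of the mean position}
\label{sec:adv}

We now turn to the total density $n=n_1+n_2$, in the setting where \cite{FAIZ}
obtains anomalous transport. Throughout this section and the next, $r=0$, the
trapping rate $\gamma_1>0$ is constant, and
$L_x=-v\,\partial_x+D\,\partial_x^2$ with constants $v$ and $D\geq0$. The spines
are initially empty, and $n^0=n_1^0$ is a probability density with finite first
absolute moment. Appendix B extends the conclusions to a point source. We assume
that
\begin{equation}
\Psi_2(\tau)\sim\frac{1}{\Gamma(1-\mu)}\left(\frac{\tau_2}{\tau}\right)^{\mu}
\quad\text{as }\tau\to\infty,\qquad0<\mu<1.
\label{tail}
\end{equation}
This holds whenever $\psi_2$ is asymptotic to a positive multiple of
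$\tau^{-1-\mu}$. The constant $\tau_2$ is normalized as in \cite{FAIZ}, where
$1-\tilde\psi_2(s)\sim(\tau_2s)^\mu$. We show that the mean position satisfies
\begin{equation}
\langle x(t)\rangle=\frac{v\,t^\mu}{\Gamma(1+\mu)\gamma_1\tau_2^\mu}+o(t^\mu).
\label{mean}
\end{equation}

Here $j_2=\gamma_1n_1$ and $U_2=I$. Put $W=1*n_1$. Equation (\ref{NF}) for the
spines, and the time integral of the sum of (\ref{M1}) and (\ref{M2}), give
\begin{equation}
n=n_1+\gamma_1\Psi_2*n_1,\qquad n=n^0+L_xW.
\label{total}
\end{equation}
Integrating the second equation against $1$ and $x$ (Appendix B), we find
\begin{equation}
\|n(t)\|=1,\qquad\langle x(t)\rangle=\langle x(0)\rangle+v\|W(t)\|.
\label{mom}
\end{equation}
It remains to find $\|W(t)\|=\int_0^t\|n_1\|\,dt'$, the mean time spent in the
dendrite.

As in \cite{BGLQ}, we convolve with $g(t)=t^{\mu-1}/\Gamma(\mu)$. The first
equation in (\ref{total}) becomes $g*n=h*n_1$, where $h=g+\gamma_1g*\Psi_2$ is
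locally integrable. As $t\to\infty$,
\begin{equation}
h(t)=g(t)+\frac{\gamma_1}{\Gamma(\mu)}\int_0^1(1-u)^{\mu-1}\,t^\mu\Psi_2(tu)\,du
\longrightarrow c:=\gamma_1\tau_2^\mu.
\end{equation}
Indeed, $t^\mu\Psi_2(tu)\leq Cu^{-\mu}$ permits dominated convergence, and
$\int_0^1(1-u)^{\mu-1}u^{-\mu}du=\Gamma(\mu)\Gamma(1-\mu)$. Define
\begin{equation}
\eta=g*n-cW=(h-c)*n_1.
\label{eta}
\end{equation}
Given $0<\varepsilon<c$, choose $a$ so that $|h-c|\leq\varepsilon$ on
$[a,\infty)$, and let $C_\varepsilon=\int_0^a|h-c|\,dt$. Integrate (\ref{eta})
over $x$, and split the convolution at $a$. Since $\|n_1\|\leq1$,
\begin{equation}
\left|\frac{t^\mu}{\Gamma(1+\mu)}-c\|W(t)\|\right|
\leq\|\eta(t)\|\leq\varepsilon\|W(t)\|+C_\varepsilon.
\end{equation}
As $\varepsilon$ is arbitrary and $\|W\|$ is nondecreasing, it follows that
\begin{equation}
\|W(t)\|\sim\frac{t^\mu}{c\,\Gamma(1+\mu)},\qquad
\sup_{t'\leq t}\|\eta(t')\|=o(t^\mu).
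\label{est}
\end{equation}
The first relation proves (\ref{mean}). Both are uniform in $v$, $D$ and $n^0$,
because $h$ does not depend on them.

\section{Long-time equation for the total density}
\label{sec:long}

\textit{Fractional equation.} Equations (\ref{total}) and (\ref{eta}) give the
exact relation
\begin{equation}
c\,(n-n^0)=L_x(g*n-\eta).
\label{exact}
\end{equation}
Without $\eta$, this is the integrated form of the Caputo equation of
\cite{FAIZ},
\begin{equation}
\gamma_1\tau_2^\mu\frac{\partial^\mu\rho}{\partial t^\mu}
+v\frac{\partial\rho}{\partial x}=D\frac{\partial^2\rho}{\partial x^2},
\qquad\rho(0)=n^0.
\label{frac}
\end{equation}
To compare $n$ with $\rho$, write $\hat f(k)=\int e^{ikx}f(x)\,dx$ and
$\varphi(k)=ivk-Dk^2$. Since $1*g^{*l}=t^{l\mu}/\Gamma(1+l\mu)$, iteration of
$c(\hat\rho-\hat n^0)=\varphi\,g*\hat\rho$ gives
\begin{equation*}
\hat\rho(k,t)=\hat n^0(k)\,E_\mu\!\left(\varphi(k)t^\mu/c\right),\qquad
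E_\mu(z)=\sum_{l\geq0}\frac{z^l}{\Gamma(1+l\mu)}.
\end{equation*}
We claim that for every $R>0$, uniformly in $v$, $D$ and $n^0$,
\begin{equation}
\sup_{k:\ |\varphi(k)|t^\mu\leq R}|\hat n(k,t)-\hat\rho(k,t)|\longrightarrow0
\quad\text{as }t\to\infty.
\label{limit}
\end{equation}
This range contains the wave numbers of order $t^{-\mu}$ for a fixed drift. It
contains those of order $t^{-\mu/2}$ when $D$ is fixed and $v=O(t^{-\mu/2})$,
the regime in which advection and diffusion can both contribute.

By (\ref{exact}), the difference $d=\hat n-\hat\rho$ is a locally bounded
solution of $d=(\varphi/c)(g*d-\hat\eta)$. The same iteration gives, for
$|\varphi|t^\mu\leq R$,
\begin{equation*}
|d(k,t)|\leq\frac{|\varphi|}{c}\,E_\mu\!\left(\frac{|\varphi|t^\mu}{c}\right)
\sup_{t'\leq t}\|\eta(t')\|
\leq\frac Rc\,E_\mu\!\left(\frac Rc\right)t^{-\mu}\sup_{t'\leq t}\|\eta(t')\|.
\end{equation*}
Now (\ref{limit}) follows from (\ref{est}).

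\textit{Classical equation.} Suppose, in place of (\ref{tail}), that the
residence time in a spine has a finite mean $\langle T_2\rangle$. Take $\mu=1$
and $g=1$. Then $h=1+\gamma_1(1*\Psi_2)$ tends to
$c=1+\gamma_1\langle T_2\rangle$, and the rest of the argument is unchanged.
Thus (\ref{limit}) holds with $\mu=1$, where $\rho$ solves the ordinary
advection-diffusion equation with velocity $v/c$ and diffusivity $D/c$.

\section{Conclusions}

The nonlinear Master equations of \cite{FAIZ} follow from the two scalar
identities (\ref{two}), once past densities have been carried forward to the
time of observation. The first identity gives the balance laws and the second
gives the memory fluxes. The argument is the same for the dendrite and for the
spines, and it does not use translation invariance. It therefore applies to a
velocity that depends on position, time or the densities themselves, as long as
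the transport along the given solution has a strongly continuous propagator.
Under the assumptions of Sec.~\ref{sec:adv}, one further estimate gives both the
anomalous drift and the fractional limit.

Like \cite{FAIZ}, we derived equations satisfied by a given solution and did not
study existence. Our long-time results assume a constant trapping rate. We did
not treat the side remark in \cite{FAIZ} that the classical limit extends to
nonexponential $\psi_1$ with finite mean. The main result has no such
restriction.

\section*{Appendix A}

We check that the left derivative of $1*F$ at $t$ equals $J(t)$. By strong
continuity and the uniform boundedness principle, the operators $U(t,t')$,
$0\leq t'\leq t$, have norms at most some $C$. Hence
\begin{equation*}
\|F(t')-J(t)\|\leq C\|J(t')-J(t)\|+\|U(t,t')J(t)-J(t)\|.
\end{equation*}
The average of the right side over $t'\in[t-\varepsilon,t]$ tends to zero with
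$\varepsilon$ whenever $t$ is a Lebesgue point of $J$. Almost every $t>0$ is
such a point, and so is every point of continuity.

\section*{Appendix B}

\textit{Moments.} A mild solution for a semigroup satisfies the time-integrated
equation. Thus the second equation in (\ref{total}) holds in the form
\begin{equation*}
\int fn\,dx=\int fn^0\,dx+\int(vf'+Df'')W\,dx
\end{equation*}
for smooth $f$ of compact support. Take $f(x)=q(x)\chi(x/\ell)$, where
$0\leq\chi\leq1$ is a smooth cutoff equal to $1$ near the origin, and $q$ is
$1$, $x$ or $\sqrt{1+x^2}$. Then $f'$ and $f''$ are bounded uniformly in
$\ell\geq1$, and tend to $q'$ and $q''$ as $\ell\to\infty$. With the third
choice of $q$, Fatou's lemma shows that $n(t)$ has a finite first absolute
moment. With the first two, dominated convergence gives (\ref{mom}).

\textit{Point source.} The model of Sec.~\ref{sec:adv} is linear and translation
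invariant. Convolving the solution for $n^0=\delta(x)$ with a centered Gaussian
$G$ therefore gives the solution for $n^0=G$. This leaves the mean position
unchanged, so (\ref{mean}) holds for the point source. It multiplies
$\hat n-\hat\rho$ by $\hat G(k)$, which tends to $1$ as the width of $G$ tends
to zero. Our bounds do not depend on $G$, so (\ref{limit}) holds for the point
source as well.

\begin{thebibliography}{99}

\bibitem{san} F. Santamaria, S. Wils, E. De Schutter, and G. J. Augustine,
Neuron \textbf{52}, 635 (2006).

\bibitem{FM} S. Fedotov and V. M\'endez, Phys. Rev. Lett. \textbf{101}, 218102
(2008).

\bibitem{FAIZ} S. Fedotov, H. Al-Shamsi, A. Ivanov, and A. Zubarev,
\textit{Anomalous transport and nonlinear reactions in spiny dendrites},
Phys. Rev. E \textbf{82}, 041103 (2010), arXiv:1009.3621.

\bibitem{Cox} D. R. Cox, Proc. Cambridge Philos. Soc. \textbf{51}, 433 (1955).

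\bibitem{VR} M. O. Vlad and J. Ross, Phys. Rev. E \textbf{66}, 061908 (2002).

\bibitem{SSS} I. M. Sokolov, M. G. W. Schmidt, and F. Sagu\'es, Phys. Rev. E
\textbf{73}, 031102 (2006).

\bibitem{YH} A. Yadav and W. Horsthemke, Phys. Rev. E \textbf{74}, 066118
(2006).

\bibitem{F10} S. Fedotov, Phys. Rev. E \textbf{81}, 011117 (2010),
arXiv:0909.0733.

\bibitem{ADH} C. N. Angstmann, I. C. Donnelly, and B. I. Henry, Math. Model.
Nat. Phenom. \textbf{8}(2), 17 (2013).

\bibitem{SF} P. Straka and S. Fedotov, \textit{Transport equations for
subdiffusion with nonlinear particle interaction}, J. Theor. Biol.
\textbf{366}, 71 (2015), arXiv:1404.6869.

\bibitem{Law} S. D. Lawley, \textit{Anomalous reaction-diffusion equations for
linear reactions}, arXiv:2008.11579.

\bibitem{AL} A. M. Alexander and S. D. Lawley, \textit{Reaction-subdiffusion
equations with species-dependent movement}, arXiv:2104.11151.

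\bibitem{Eule} S. Eule, R. Friedrich, F. Jenko, and I. M. Sokolov,
\textit{Continuous time random walks with internal dynamics and subdiffusive
reaction-diffusion equations}, arXiv:0809.1313.

\bibitem{FTZ} S. Fedotov, A. Tan, and A. Zubarev, \textit{Persistent random walk
of cells involving anomalous effects and random death}, arXiv:1412.0535.

\bibitem{RT} C. Ricciuti and B. Toaldo, \textit{From semi-Markov random
evolutions to scattering transport and superdiffusion}, arXiv:2008.07368.

\bibitem{Fry} D. Frydel, \textit{Semi-Markovian switching in a fluctuating
harmonic trap: An age-structured formulation}, arXiv:2607.05173.

\bibitem{Pazy} A. Pazy, \textit{Semigroups of Linear Operators and Applications
to Partial Differential Equations} (Springer, New York, 1983), Chaps. 4 and 5.

\bibitem{BGLQ} H. Berry, P. Gabriel, T. Lepoutre, and N. Quiblier,
\textit{Subdiffusive fractional limit of a jump-renewal equation},
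arXiv:2601.08650.

\bibitem{PT} B. Perthame and M. Tang, \textit{Deriving subdiffusion equations
from general renewal-jump dynamics}, arXiv:2608.26740.

\end{thebibliography}

\end{document}
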